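\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\local}{\mathsf{LOCAL}}
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\bp}{\mathsf{bp}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\E}{\mathbb{E}}

\title{Almost Stable Matching Without Sides:\\ Constant Rounds and a Quadratic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distributed complexity of almost stable matching when the vertices are not given a bipartition, up to factors polylogarithmic in $1/\eps$. On every graph $G=(V,E)$ with strict preferences, a half-integral matching with at most $\eps|E|$ blocking pairs in expectation can be computed in $O(\eps^{-2}\log^6(1/\eps))$ rounds of the $\local$ model, using $O(\log(1/\eps))$ shared random bits. The output is an ordinary matching whenever $G$ has no short odd cycle. Previous constant-round algorithms required a bipartite graph in which each vertex knows its side.

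We also prove that $\Omega(1/\eps^2)$ rounds are necessary. This holds with unlimited shared randomness and on bipartite graphs, provided that the vertices are not told their sides. The previous lower bound was $\Omega(1/\eps)$. More generally, if the degrees lie in a known range of ratio $\alpha$, where $\alpha$ is at least a large constant, the complexity is $\eps^{-1}\min\{\eps^{-1},\log\alpha\}$ up to the same factors. The optimal dependence on $\eps$ when the sides are given remains open.
\end{abstract}

\section{Introduction}

Gale and Shapley~\cite{GS62} posed two matching problems. In both, every vertex of a graph ranks its neighbors, and the goal is a matching with no \emph{blocking pair}, that is, no edge whose endpoints both prefer it to what they have. In \emph{stable marriage} the graph is bipartite, and a stable matching is found by letting one side propose to the other. In \emph{stable roommates} the graph is arbitrary. A stable matching may then fail to exist, but Tan~\cite{Tan91} showed that a stable \emph{half-matching}, in which edges may have value $1/2$, always does.

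In the distributed setting, the graph is also the communication network. Exact stability requires $\Omega(n)$ rounds on $n$ vertices~\cite{FKPS10}, so it is natural to allow a small fraction of the edges to block.

\paragraph{Almost stable matching.}
Flor\'een, Kaski, Polishchuk, and Suomela~\cite{FKPS10} showed that a constant number of proposal rounds leaves few blocking pairs when the degrees are bounded. For arbitrary degrees, Ostrovsky and Rosenbaum~\cite{OR15} obtained at most $\eps|E|$ blocking pairs in $\mathrm{polylog}(n)/\eps^3$ rounds. Chang and Chatterjee~\cite{CC26} recently removed the dependence on $n$. With $O(\log(1/\eps))$ shared random bits, they obtain $\eps|E|$ blocking pairs in expectation in $O(\eps^{-4}\log(1/\eps))$ rounds. They also record a lower bound of $\Omega(1/\eps)$, and ask whether it can be matched or strengthened.

All of these algorithms assume that every vertex knows whether it is a man or a woman. The assumption makes the proposal process monotone, since women only improve and men only get worse, and the analyses depend on this. It is not a mild assumption, because a bipartite graph cannot be $2$-colored locally. It also has no counterpart for roommates. Flor\'een et al.\ discuss both limitations~\cite[Sections 2.4 and 2.5]{FKPS10}. This suggests the following question.

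\begin{center}
\emph{Is almost stable matching still local without sides, and if so, at what cost in $\eps$?}
\end{center}

\subsection{New Results}

We show that the problem remains local on all graphs, and that its complexity is quadratic in $1/\eps$ up to logarithmic factors. We write $\bp(h)$ for the number of blocking pairs of a half-matching $h$. The definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[Almost stable matching in general graphs]\label{thm:upper}
For every $0<\eps\le1/2$, there is a randomized $\local$ algorithm that uses $O(\log(1/\eps))$ shared random bits, runs in
\[
O\!\left(\frac{\log^6(1/\eps)}{\eps^2}\right)
\]
rounds, and on every graph with strict preferences outputs a half-matching $h$ with $\E[\bp(h)]\le\eps|E|$. The edges of value $1/2$ form disjoint odd cycles of length $O(\eps^{-1}\log(1/\eps))$.

If the vertices know that all degrees lie in $[d_0,\alpha d_0]$, where $\alpha\ge2$, then $O(\eps^{-1}\log\alpha\log^5(1/\eps))$ rounds suffice, with no shared randomness.
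\end{theorem}

On a bipartite graph the output is therefore an ordinary matching, and the vertices need not know the bipartition. In general, half-edges cannot be avoided: in a triangle with cyclic preferences, every matching is blocked by at least one of the three edges. For each fixed $\eps$, the first algorithm also runs in $O(1)$ rounds of the $\congest$ model.

Our main result is that the quadratic dependence is necessary. We call preferences \emph{globally ranked} if they are induced by a single ordering of the edges. Such an instance has a unique stable matching, the greedy one.

\begin{theorem}[Quadratic lower bound]\label{thm:lower}
There are constants $\eps_0>0$ and $\alpha_0$ such that the following holds for all $0<\eps\le\eps_0$ and $\alpha\ge\alpha_0$. Consider a $\local$ algorithm with unlimited shared and private randomness, in which the vertices are not told their sides. Suppose that it outputs a half-matching $h$ with $\E[\bp(h)]\le\eps|E|$ on every bipartite instance whose preferences are globally ranked and whose degrees are within a factor $\alpha$ of each other. Then on some such instance it takes
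\[
\Omega\!\left(\frac{\min\{1/\eps,\ \log\alpha\}}{\eps}\right)
\]
rounds. In particular, $\Omega(1/\eps^2)$ rounds are needed when the degrees are unrestricted.
\end{theorem}

The two theorems match in both parameters, up to a factor $O(\log^6(1/\eps))$. They identify the source of the second factor of $1/\eps$: each doubling of the degree range costs about $1/\eps$ further rounds, until there are about $1/\eps$ doublings. The hard instances are very large in terms of $1/\eps$. Some growth is unavoidable, since a low-diameter decomposition~\cite{MPX13} always gives $O(\eps^{-1}\log n)$ rounds.

This settles the question of Chang and Chatterjee, up to logarithmic factors, for stable roommates and for stable marriage with hidden sides. It does not settle it in their own model, where the sides are given. There Theorem~\ref{thm:upper} lowers the exponent from $4$ to $2$ in the $\local$ model, but Theorem~\ref{thm:lower} does not apply.

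\subsection{Additional Related Work}

Irving~\cite{Irv85} solved the roommates problem in polynomial time, while minimizing the number of blocking pairs of an integral matching is hard to approximate~\cite{ABM05}. Kipnis and Patt-Shamir~\cite{KP09} proved $\congest$ lower bounds for exact stability and for a rank-sensitive relaxation. Hirvonen and Ranjbaran~\cite{HR24} gave fast algorithms for the case where one side has common preferences.

Our algorithm draws on the linear programming theory of stable matching. We use the quadratic identity behind its self-duality~\cite{RRV93} and the interval picture of Teo and Sethuraman~\cite{TS98}. Feder, Megiddo, and Plotkin~\cite{FMP00} used linear programming to obtain a parallel algorithm. Our fractional solver is Nemirovski's mirror-prox method~\cite{Nem04}. The states that we maintain are approximate stable allocations~\cite{BB02}, and Lemma~\ref{lem:rural} is a robust form of the rural hospitals theorem~\cite{Roth86}. Quantiles and successive degree thresholds come from~\cite{OR15}. Sacrificing a low-degree vertex for a neighbor of much larger degree is the idea of the degree guard of~\cite{CC26}.

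The lower bound simulates circuits by greedy matching, in the tradition of Mayr and Subramanian~\cite{MS92}. Its use of expanders, hybrid inputs, and concentration follows G\"o\"os and Suomela~\cite{GS14}. The circuit is depth-robust in the sense of Erd\H{o}s, Graham, and Szemer\'edi~\cite{EGS75}. Its gates compute the tribes function~\cite{BL85}, whose noise sensitivity is well known~\cite{BKS99}, and their outputs resemble the purification gates of~\cite{DFHM22}.

\subsection{Roadmap}
Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:overview} outlines both proofs. Section~\ref{sec:states} develops the deterministic subroutines, and Section~\ref{sec:upper} uses them to prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower}, which can be read independently of these two sections, proves Theorem~\ref{thm:lower}. Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

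\paragraph{Instances.}
An instance is a simple graph $G=(V,E)$ in which each vertex $v$ has a strict order $\succ_v$ on its incident edges. We write $d(v)$ for the degree of $v$. For $x\in\mathbb{R}^E$, the \emph{load} of $v$ is $x(v)=\sum_{e\ni v}x_e$.

A \emph{half-matching} is a vector $h\in\{0,\frac12,1\}^E$ with all loads at most $1$. An edge $e$ \emph{blocks} $h$ if $\sum_{f\succeq_ve}h_f<1$ at both of its endpoints $v$. For a matching, this is the usual definition.

The \emph{double cover} of $G$ has vertices $(v,0)$ and $(v,1)$ for each $v\in V$, and edges $(u,0)(v,1)$ and $(u,1)(v,0)$ for each $uv\in E$. It is bipartite and inherits the preferences of $G$.

\paragraph{Distributed models.}
Vertices communicate with their neighbors in synchronous rounds. Messages are unrestricted in the $\local$ model and have $O(\log n)$ bits in the $\congest$ model. Each vertex starts with its preference list, a unique identifier, and private random bits. Shared random bits are visible to all vertices. Our lower bound also lets the vertices know $n$ and the extreme degrees. Logarithms are to base $2$.

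\paragraph{Markets and states.}
A \emph{market} is an instance together with capacities $b(v)\in[0,1]$. Capacities are $1$ unless we say otherwise. A \emph{state} $(c,x)$ consists of a \emph{flow} $x\ge0$ with $x(v)\le b(v)$, and a \emph{cutoff} $c(v)$ for each vertex. A cutoff is an incident edge or the symbol $\bot$, which is worse than every edge. We require two conditions.
\begin{itemize}
\item[(S1)] If $x_e>0$, then $e\succeq_vc(v)$ at both endpoints $v$ of $e$.
\item[(S2)] Every edge $e$ has an endpoint $v$ with $e\preceq_vc(v)$.
\end{itemize}
The \emph{defect} of $v$ is $\df(v)=b(v)-x(v)$ if $c(v)\ne\bot$, and $0$ otherwise. The defect of a set of vertices, or of the whole state, is the sum of these values. For example, a stable matching of $G-D$ gives a state of $G$ with defect at most $|D|$: matched vertices use their matching edge as cutoff, vertices of $D$ use their top edge, and the others use $\bot$.

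Deleting edges that carry no flow preserves a state and does not increase its defect. A deleted cutoff is replaced by the next better remaining edge, by the top remaining edge if there is no better one, and by $\bot$ if no edge remains.

\begin{lemma}[Robust rural hospitals theorem]\label{lem:rural}
If $(c,x)$ and $(c',x')$ are states of one market, with defects $\df$ and $\df'$, then $\sum_v|x(v)-x'(v)|\le2(\df+\df')$.
\end{lemma}

\begin{proof}
Give each edge the weight $|x_e-x'_e|$. Direct an edge with $x_e>x'_e$ toward an endpoint $v$ with $e\preceq_vc'(v)$, and an edge with $x_e<x'_e$ toward an endpoint $v$ with $e\preceq_vc(v)$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the weights entering and leaving $v$. It suffices to show
\[
|x(v)-x'(v)|\le\mathrm{out}(v)-\mathrm{in}(v)+2\df(v)+2\df'(v),
\]
since the terms $\mathrm{out}(v)-\mathrm{in}(v)$ sum to zero.

This is clear if no edge enters $v$. Otherwise, by symmetry, an edge $e$ with $x_e>x'_e$ enters $v$, so $c(v)\preceq_ve\preceq_vc'(v)$. An edge $f$ at $v$ with $x'_f>x_f$ satisfies $f\succeq_vc'(v)$ and $f\ne e$. Hence $f\succ_vc(v)$, and $f$ leaves $v$. It follows that $\mathrm{out}(v)-\mathrm{in}(v)\ge x'(v)-x(v)$. Also $c'(v)\ne\bot$, so $x(v)-x'(v)\le\df'(v)$. These two inequalities give the claim.
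\end{proof}

\section{Technical Overview}\label{sec:overview}

\subsection{The Upper Bound}

\paragraph{Removing the sides.}
The double cover of a graph has known sides, so a bipartite algorithm can run on it. The difficulty is that the two copies of a vertex may receive very different cutoffs. Exchanging the copies turns any state into another state, so Lemma~\ref{lem:rural} shows that they do receive nearly equal \emph{loads}. We turn this into agreement on cutoffs by inserting pendant vertices of small capacity, called \emph{probes}, into the preference lists. The load of a probe records on which side of it the cutoff lies.

\paragraph{Running time.}
This gives a state whose defect is small relative to the number of vertices. To count blocking pairs, we must weight each defect by the degree. We therefore process degree classes in increasing order, pushing the remaining defect onto lighter vertices each time. A shared random shift limits the number of classes to about $1/\eps$. Each class must then take about $1/\eps$ rounds, which is faster than the known analyses of proposals allow. We instead solve a fractional relaxation and round it by repeatedly shortening the preference lists.

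\subsection{The Lower Bound}

Greedy matching can evaluate a circuit. The value of a cluster of vertices is its unmatched fraction, and one large cluster can drive several smaller ones. Smaller clusters get larger degrees, so that all layers have equally many edges. We would like a circuit of depth about $1/\eps$ in which each step crosses a wire of length about $1/\eps$. There are three obstacles.

\paragraph{Discarded layers.}
An algorithm can afford to corrupt a constant fraction of the steps, because breaking a wire costs only one of its links. We therefore let every step read every earlier step. These connections carry information to later layers without moving it across the network.

\paragraph{Fractional values.}
An algorithm may hold a gate at an intermediate value and use it to steer later gates at almost no cost. We make the number of gates grow very quickly from layer to layer, with one gate for each possible choice of inputs and negations. Whatever values the algorithm picks in one layer, a random gate of the next sees independent inputs that are almost always Boolean. The negations are also where we need the sides to be hidden, since they create odd cycles among the clusters.

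\paragraph{Adaptive errors.}
The algorithm may choose its errors after seeing the input, so it need not compute any particular value. We compare two of its executions. Every uncorrupted step amplifies the difference between them, which lets us halve the distance between their inputs. In the end, changing a tiny fraction of the input changes a constant fraction of the output, and a fast algorithm cannot behave in this way.

\section{Computing States of Small Defect}\label{sec:states}

All algorithms in this section are deterministic $\local$ algorithms. The vertices know an upper bound $\Delta\ge2$ on the degrees and an accuracy parameter $0<\lambda\le1/2$.

\subsection{Bipartite Markets}

Let $H$ be bipartite with known sides, called men and women, and let $\tau$ be the size of a minimum vertex cover. Thus $H$ has at most $\Delta\tau$ edges. For $v\in e$, let $P_v(e,x)=\sum_{f\succ_ve}x_f+x_e/2$. Any two vectors $x,y$ satisfy
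\begin{equation}\label{eq:identity}
\sum_{e\ni v}\bigl(x_eP_v(e,y)+y_eP_v(e,x)\bigr)=x(v)\,y(v).
\end{equation}
Given offsets $o_e\ge0$, define
\[
F(x)_e=P_m(e,x)+P_w(e,x)+o_e-1\qquad\text{for }e=mw.
\]

\begin{lemma}[Fractional solution]\label{lem:lp}
In $O(\lambda^{-1}\log\Delta)$ rounds, the vertices can compute $x\ge0$ such that $F(x)_e\ge-\lambda$ for every edge $e$, and $\sum_ex_e|F(x)_e|\le11\lambda\tau$.
\end{lemma}

\begin{proof}
Edges with $o_e>1$ get $x_e=0$ and can be ignored. On the others, start with $x_e^0=1/\Delta$, put $\eta=1/32$, and iterate
\[
y^t_e=x^t_e\exp\bigl(-\eta F(x^t)_e\bigr),\qquad x^{t+1}_e=x^t_e\exp\bigl(-\eta F(y^t)_e\bigr).
\]
Output the average $\bar y$ of $y^0,\dots,y^{T-1}$, where $T=\lceil\ln(4\Delta)/(\eta\lambda)\rceil$. Consider one step, and write $x,y,x'$ for $x^t,y^t,x^{t+1}$.

\emph{Loads.} Suppose that all loads of $x$ are at most $4$. Then $-1\le F(x)_e\le8$, so $y\ge\frac34x$ and all loads of $y$ are at most $5$. Thus $F(y)_e\ge\frac34P_v(e,x)-1$ for $v\in e$. By convexity of the exponential,
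\[
x'(v)\le e^{\eta}\sum_{f\ni v}x_f\exp\bigl(-\tfrac34\eta P_v(f,x)\bigr)\le e^\eta\int_0^4e^{-3\eta s/4}\,ds<4 .
\]
So these bounds hold in every step.

\emph{Feasibility.} Since $F$ is affine, $\eta TF(\bar y)_e=\ln(x^0_e/x^T_e)\ge-\ln(4\Delta)$. Hence $F(\bar y)_e\ge-\lambda$.

\emph{Complementarity.} Let $g=\eta F(x)$, $g'=\eta F(y)$, and $\psi(s)=e^s-1-s$. Then
\begin{equation}\label{eq:step}
\|x\|_1-\|x'\|_1-\langle y,g'\rangle=\sum_ey_e\bigl(\psi(g_e)-\psi(g_e-g'_e)\bigr).
\end{equation}
Let $D_v=\sum_{f\ni v}|x_f-y_f|$. As $|g_f|\le\frac14$, we have $D_v\le\frac65\sum_{f\ni v}y_f|g_f|$. Hence $D_v\le\frac32$ and, by Cauchy--Schwarz, $D_v^2\le\frac{36}5\sum_{f\ni v}y_fg_f^2$. For $e=mw$ we have $|g_e-g'_e|\le\eta(D_m+D_w)\le\frac14$, so
\[
\sum_ey_e(g_e-g'_e)^2\le2\eta^2\sum_vy(v)D_v^2\le144\eta^2\sum_ey_eg_e^2\le\frac14\sum_ey_eg_e^2 .
\]
Since $s^2/3\le\psi(s)\le s^2$ for $|s|\le\frac14$, the right side of \eqref{eq:step} is nonnegative. Summing over the steps gives $\eta\sum_t\langle y^t,F(y^t)\rangle\le\|x^0\|_1\le\tau$.

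By \eqref{eq:identity}, $\langle y,F(y)\rangle$ equals $\frac12\sum_vy(v)^2$ plus a linear function of $y$, so it is convex. Hence $\langle\bar y,F(\bar y)\rangle\le\lambda\tau$. Finally, $\|\bar y\|_1\le5\tau$, so the negative terms of this inner product total at most $5\lambda\tau$ in absolute value.
\end{proof}

\begin{lemma}[Unit capacities]\label{lem:unit}
In $O(\lambda^{-1}\log^3(\Delta/\lambda))$ rounds, the vertices can compute a state of $H$ with integral flow and defect at most $\lambda\tau$.
\end{lemma}

\begin{proof}
Let $\mu=c_0\lambda/\log(\Delta/\lambda)$ for a small constant $c_0$, and let $\kappa_i=\mu(4/3)^i/\Delta$. We delete edges in phases $i=0,\dots,R-1$, where $R=O(\log(\Delta/\lambda))$ is the first index with $\kappa_R\ge1$. Let $H_i$ be the graph at the start of phase $i$, and let $\Psi_i=\sum_m\max\{\deg_{H_i}(m)-1,0\}$, the sum being over men.

In phase $i$, the offset $o_e$ of $e=mw$ is $\kappa_i$ times the number of edges of $H_i$ that $m$ prefers to $e$. Compute $x$ by Lemma~\ref{lem:lp} with accuracy $\lambda'=\mu/1000$. Give $e$ two intervals of length $x_e$:
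\[
I_e\text{, centered at }P_m(e,x)+o_e,\qquad J_e\text{, centered at }1-P_w(e,x).
\]
The man deletes $e$ if $I_e\subseteq[0.8,\infty)$, and the woman deletes $e$ if $J_e\subseteq(-\infty,0.6]$. Each vertex thus deletes a suffix of its list. The running time is as claimed.

The intervals $I_e$ of a man, together with a \emph{spacer} of length $\kappa_i$ between consecutive ones, tile an interval starting at $0$. The intervals $J_e$ of a woman tile an interval ending at $1$. Moreover, $I_e$ is $J_e$ translated by $F(x)_e$. So every Lipschitz function $\varphi$ satisfies
\begin{equation}\label{eq:shift}
\sum_e\Bigl|\int_{I_e}\varphi-\int_{J_e}\varphi\Bigr|\le11\,\mathrm{Lip}(\varphi)\,\lambda'\tau .
\end{equation}

\paragraph{Progress.}
We show by induction that $\kappa_i\Psi_i\le\mu\tau$, which holds for $i=0$. Let $\varphi_2$ be the trapezoid that equals $1$ on $[0.55,0.8]$ and is supported on $[0.5,0.85]$. Let $\varphi_1(s)=\varphi_2(s+0.4)$. Let $S_j$ be the total integral of $\varphi_j$ over all spacers. By \eqref{eq:shift}, up to an error of $220\lambda'\tau$, the number $S_j$ is the total integral over the men's tilings minus the total integral over the women's tilings.

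Replacing $\varphi_1$ by $\varphi_2$ cannot increase a man's integral or decrease a woman's. Hence $S_2\le S_1+440\lambda'\tau$. The supports are disjoint, so $S_1+S_2\le\kappa_i\Psi_i$, and therefore $S_2\le\mu\tau/2+220\lambda'\tau\le\frac34\mu\tau$.

Suppose that $e$ and a worse edge of the same man both survive. Then the spacer after $I_e$ starts after $0.6-\lambda'$ and ends before $0.8$, so it contributes $\kappa_i$ to $S_2$. Thus $\kappa_i\Psi_{i+1}\le\frac34\mu\tau$, which completes the induction.

\paragraph{Safety.}
Let $\varphi$ be the tent-shaped probability density on $[0.6,0.8]$, whose height is $10$. Put $y_e=\int_{I_e}\varphi$ and $y'_e=\int_{J_e}\varphi$. Let $z(m)=y(m)$ for men and $z(w)=y'(w)$ for women, so that $0\le z\le1$. Let $M$ be a stable matching of $H_i$ or of $H_{i+1}$.

Since $F(x)_e\ge-\lambda'$, every edge $e=mw$ satisfies $P_m(e,y)+P_w(e,y')\ge1-10\lambda'-10o_e$. Also $\sum_{e\in M}o_e\le\kappa_i\Psi_i\le\mu\tau$. An edge with $\min\{y_e,y'_e\}>0$ survives the phase, so stability gives $P_m(e,M)+P_w(e,M)\ge1$. Now sum \eqref{eq:identity} over the men with the vectors $y,M$, and over the women with $y',M$. Using \eqref{eq:shift}, we obtain
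\[
\sum_{v\in V(M)}z(v)\ \ge\ |M|-O(\mu\tau)+\sum_e\min\{y_e,y'_e\}\ \ge\ |M|+\frac12\sum_vz(v)-O(\mu\tau).
\]
Equivalently, $z$ is within $\ell_1$-distance $O(\mu\tau)$ of the indicator vector of $V(M)$.

Fix a stable matching $M_i$ of each $H_i$. It follows that $V(M_i)$ and $V(M_{i+1})$ differ in $O(\mu\tau)$ vertices. If $v$ deletes an edge in phase $i$, then its tiling covers $[0.6,0.8]$, so $z(v)=1$ apart from the mass on its spacers. The total mass on spacers is at most $10\mu\tau$. Hence only $O(\mu\tau)$ of these vertices are unmatched in $M_{i+1}$. Summing over the phases, only $O(R\mu\tau)$ vertices that ever delete an edge are unmatched in $M_R$.

\paragraph{Output.}
Let $D$ be the set of men of degree at least $2$ in $H_R$, so $|D|\le\Psi_R\le\mu\tau$. Each woman takes her best edge of $H_R-D$, which gives a stable matching $M$ of $H_R-D$. A matched vertex uses its matching edge as cutoff. An unmatched vertex uses its top edge in $H$ if it lies in $D$ or has ever deleted an edge, and uses $\bot$ otherwise. This is a state of $H$. By Lemma~\ref{lem:rural} applied in $H_R$, the sets $V(M)$ and $V(M_R)$ differ in at most $2|D|$ vertices. So the defect is $O(R\mu\tau)$, which is at most $\lambda\tau$ for small $c_0$.
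\end{proof}

\begin{lemma}[General capacities]\label{lem:cap}
In a bipartite market with known sides, the vertices can compute in $O(\lambda^{-1}\log^3(\Delta/\lambda))$ rounds a state whose defect is at most $\lambda\bigl(\sum_{v\in U}b(v)+|E|/\Delta\bigr)$ for every vertex cover $U$.
\end{lemma}

\begin{proof}
Let $K=\lceil2\Delta/\lambda\rceil$. Replace $v$ by $\lfloor Kb(v)\rfloor$ copies, and each edge by a complete bipartite graph whose edges are ranked consecutively in its place. Apply Lemma~\ref{lem:unit}. Let $x_e$ be $1/K$ times the number of matched copies of $e$. Let $c(v)$ be the worst cutoff among the copies of $v$ that have no defect, viewed as an original edge or $\bot$. If there is no such copy, let $c(v)$ be the top edge of $v$. Isolated vertices use $\bot$.

Condition (S1) holds because matched copies have no defect. An edge violating (S2) would have a copy violating (S2). Finally, $K\df(v)$ is at most one more than the number of defective copies of $v$, and at most $2|E|$ vertices are not isolated.
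\end{proof}

\subsection{Removing the Sides}

\begin{lemma}[General markets]\label{lem:general}
In any market, the vertices can compute in $O(\lambda^{-1}\log^5(\Delta/\lambda))$ rounds a state whose defect is at most $\lambda|U|$ for every vertex cover $U$.
\end{lemma}

\begin{proof}
Each vertex keeps a threshold $t(v)$, initially $\bot$. An edge $e$ is \emph{live} if $e\succeq_vt(v)$ at both endpoints, and \emph{open} if $e\succ_vt(v)$ at both endpoints. Let $\mu=c_0\lambda/\log(\Delta/\lambda)$ for a small constant $c_0$, and let $\gamma_i=2^i\mu/\Delta$. We run phases $i=0,\dots,R-1$, where $R=O(\log(\Delta/\lambda))$ is the first index with $\gamma_R\ge1/2$. We maintain the invariant that at most $\mu|U|/\gamma_i$ edges are open at the start of phase $i$. It holds for $i=0$.

In phase $i$, take the market of live edges. For each open edge $e$ and each endpoint $v$, attach to $v$ a pendant \emph{probe} of capacity $\gamma_i$, which $v$ ranks immediately below $e$. The double cover of this market has degree at most $2\Delta$, at most $6\Delta|U|$ edges, and a vertex cover of total capacity at most $2|U|$. Apply Lemma~\ref{lem:cap} to it with accuracy $\mu/100$, obtaining a state $(c,x)$ of defect at most $\mu|U|/10$. Then $v$ raises $t(v)$ to its best open edge $e$ such that both copies of $v$ have cutoff at least as good as the probe below $e$, if there is such an edge.

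\paragraph{Progress.}
Exchanging the two copies of every vertex gives another state with the same defect. By Lemma~\ref{lem:rural},
\[
\sum_{\text{probes }p}|x(p,0)-x(p,1)|\le\mu|U|/5 .
\]
Suppose that $e$ remains open. By (S2), some copy of an endpoint $v$ of $e$ has cutoff at least as good as $e$. This copy sends no flow to the probe below $e$. Since $e$ remains open, the other copy of $v$ has cutoff worse than that probe. By (S2), its copy of the probe has a cutoff other than $\bot$, so the load and the defect of that copy sum to $\gamma_i$. Thus each edge that remains open contributes at least $\gamma_i$ to the displayed sum plus the total defect. There are at most $\mu|U|/(2\gamma_i)$ such edges, which proves the invariant.

\paragraph{Safety.}
Remove the probes, and replace each cutoff at a probe by the edge immediately above it. This gives a state of the double cover of the live graph. Call its flow $x^i$. Its defect is at most $5\mu|U|$, since the copies of the probes have total capacity at most $4\mu|U|$.

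By (S1), the edges that cease to be live in phase $i$ carry no flow. Thus $x^i$ and $x^{i+1}$ are flows of states of the same market, and their loads differ by $O(\mu|U|)$ in total by Lemma~\ref{lem:rural}. If $v$ raises its threshold in phase $i$, then both of its copies have cutoffs other than $\bot$, so their unused capacity in $x^i$ is part of the defect. Hence, in $x^{R-1}$, the copies of the vertices with $t(v)\ne\bot$ have total unused capacity $O(R\mu|U|)$.

\paragraph{Output.}
Give each edge the average flow of its two copies in $x^{R-1}$, and use the thresholds as cutoffs. Condition (S1) holds, and (S2) fails only on the at most $2\mu|U|$ open edges. Each endpoint of an open edge removes all its flow and uses its top edge as cutoff. The resulting state has defect $O(R\mu|U|)\le\lambda|U|$. The running time is $O(R\mu^{-1}\log^3(\Delta/\mu))$.
\end{proof}

\subsection{Weighted Defects}

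\begin{lemma}[Levels]\label{lem:levels}
Suppose that all capacities are $1$ and each vertex has a level $\ell(v)\in\{0,\dots,L-1\}$. In $O(L\lambda^{-1}\log^5(\Delta/\lambda))$ rounds, the vertices can compute a state with
\[
\sum_v2^{\ell(v)}\df(v)=O(\lambda)\sum_v2^{\ell(v)}.
\]
\end{lemma}

\begin{proof}
Let $U_i=\{v:\ell(v)\ge i\}$. Stage $0$ applies Lemma~\ref{lem:general} to the whole graph. We show how stage $i\ge1$ reduces the defect of $U_i$ to at most $\lambda|U_i|$, while the increases of the other defects total $O(\lambda|U_{i-1}|)$. Those increases occur at levels below $i$. The final weighted defect is then $O(\lambda)\sum_i2^i|U_i|$, as required.

\paragraph{The residual market.}
Write $U=U_i$, and let $(c,x)$ be the current state. Keep $U$ and the edges inside it. For $u\notin U$, let $q=x_{c(u)}$ if $c(u)$ is an edge to $U$, and $q=0$ otherwise. Replace $u$ by two vertices $u'$ and $u''$, of capacities $1-q$ and $q$, both with the preferences of $u$.
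\begin{itemize}
\item An edge $f=uv$ with $v\in U$ and $f\succ_uc(u)$ becomes two edges $u'v$ and $u''v$. The vertex $v$ ranks them in this order in place of $f$.
\item If $c(u)=uv$ with $v\in U$, this edge becomes the single edge $u''v$.
\end{itemize}
All other edges are omitted. The set $U$ is a vertex cover, and the degrees are at most $2\Delta$.

The current state induces a state of this market. For a doubled edge, move its flow, and any cutoff of $v$ at it, to $u'v$. The vertex $u''$ is filled by the single edge and uses it as cutoff, if that edge exists. All other new vertices use $\bot$. The defect of this state is at most the current defect of $U$, which is at most $\lambda|U_{i-1}|$.

Use Lemma~\ref{lem:general} to compute a new state $(\hat c,\hat x)$ of the residual market, with defect at most $\lambda|U|$. Let $\delta_u$ be the absolute difference between $\hat x(u')+\hat x(u'')$ and the old flow from $u$ to $U$. By Lemma~\ref{lem:rural}, $\sum_u\delta_u=O(\lambda|U_{i-1}|)$.

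\paragraph{Merging.}
View all cutoffs as original edges. Vertices of $U$ adopt their new cutoffs, and each edge touching $U$ gets the total new flow of its copies. For $u\notin U$, let $g$ be the worse of $\hat c(u')$ and $\hat c(u'')$.
\begin{itemize}
\item If $g\succ_uc(u)$, then $u$ adopts the cutoff $g$ and removes all flow from its edges that avoid $U$.
\item Otherwise, $u$ keeps its cutoff and removes just enough of that flow to have load at most $1$.
\end{itemize}
If both endpoints reduce an edge, the larger reduction applies.

Condition (S1) is immediate. Cutoffs outside $U$ only rise, so (S2) needs checking only for a doubled edge $f=uv$ that $v$ prefers to its new cutoff. By (S2) in the residual market, both $\hat c(u')$ and $\hat c(u'')$ are then at least as good as $f$. So $g\succeq_uf\succ_uc(u)$, and $u$ adopts $g$.

Let $\hat\delta_u$ be the total defect of $u'$ and $u''$ in the new state. In the first case, the new defect of $u$ is $\hat\delta_u$, and $u$ removes at most $\delta_u+\hat\delta_u$ flow. In the second case, $u$ removes at most $\delta_u$ flow, and its defect grows by at most $\delta_u$ plus the flow removed by its neighbors. The increases therefore total at most $2\sum_u(\delta_u+\hat\delta_u)=O(\lambda|U_{i-1}|)$.
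\end{proof}

\section{Almost Stable Matching in General Graphs}\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}. It suffices to obtain $O(\eps|E|)$ blocking pairs and then rescale $\eps$. Isolated vertices are ignored.

\subsection{The Algorithm}

Set
\[
k=\lceil1/\eps\rceil,\qquad r=\lceil2\log(1/\eps)\rceil,\qquad s=2^rk^2,\qquad Q=\lceil k\ln(1/\eps)\rceil,
\]
and let $L$ be the least power of two that is at least $r/\eps$. Let $\ell(v)=\lfloor\log d(v)\rfloor$. An edge is \emph{balanced} if the levels of its endpoints differ by at most $r$. Otherwise it is \emph{owned} by its endpoint of higher level. Some vertices will be \emph{dropped}, and the analysis counts all their edges as blocking.

\begin{enumerate}
\item \textbf{Reserves.} Each vertex $v$ sends a request along each edge that it owns, independently with probability $\min\{1,1/(\eps d(v))\}$. Its best requested edge, if any, is its \emph{reserve}. Drop every vertex that receives a request. Also drop $v$ if the other endpoint of its reserve receives a second request.

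\item \textbf{Sampling.} Sample each balanced edge independently with probability $\min\{1,s/2^i\}$, where $i$ is the higher level of its endpoints. Drop every vertex with more than $2s/\eps$ sampled edges.

\item \textbf{Shifting.} Use the shared bits to choose $J$ uniformly from $\{0,\dots,L-1\}$. Put $\ell'(v)=(\ell(v)+J)\bmod L$, and drop $v$ if $\ell'(v)<r$.

\item \textbf{Solving.} Let $H$ consist of the undropped vertices, the sampled edges between them, and their reserves. The other endpoint of the reserve of $v$ is a pendant vertex of $H$, and we give it the values $\ell(v)$ and $\ell'(v)$. Apply Lemma~\ref{lem:levels} to $H$ with levels $\ell'$ and $\lambda=\eps$, obtaining a state $(c,x)$.

\item \textbf{Rounding.} Each vertex with $c(v)\ne\bot$ points along its cutoff edge. Mark each vertex of $H$ independently with probability $\eps$. \emph{Keep} an unmarked vertex if, within $Q$ steps, the walk along the pointers from it reaches a marked vertex, reaches a vertex with no pointer, or repeats a vertex. Consider the graph of pointer edges between kept vertices. In each component, compute a fractional matching $h$, supported on edges with $x_e>0$, that maximizes
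\[
\mathrm{val}(h)=\sum_{v:\,c(v)\ne\bot}2^{\ell(v)}h(v)
\]
and is a vertex of the fractional matching polytope. Output $h$.
\end{enumerate}

\subsection{Analysis of the Algorithm}

\begin{lemma}[Dropped vertices]\label{lem:dropped}
Each vertex is dropped with probability at most $4\eps$.
\end{lemma}

\begin{proof}
If $v$ owns $uv$, then $d(v)>2^rd(u)$. So $u$ receives a request with probability at most $2^{-r}/\eps\le\eps$. Conditioned on the requests of $v$, the same bound applies to a second request at the other endpoint of its reserve. The expected number of sampled edges at a vertex is at most $2s$, so Step 2 drops it with probability at most $\eps$. Step 3 drops it with probability $r/L\le\eps$.
\end{proof}

Call a vertex $v$ of $H$ \emph{short} if $c(v)\ne\bot$ and $h(v)<1$.

\begin{lemma}[Short vertices]\label{lem:short}
Step 5 takes $O(Q)$ rounds and outputs a half-matching whose half-edges form disjoint odd cycles of length at most $Q$. The expected sum of $2^{\ell(v)}$ over short vertices is $O(\eps|E|)$.
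\end{lemma}

\begin{proof}
The successor of a kept vertex is either marked or kept. So each component in Step 5 is a tree or has a single cycle, of length at most $Q$, and its diameter is $O(Q)$. A vertex of the fractional matching polytope is half-integral, and its half-edges form disjoint odd cycles~\cite{Bal65}. In particular, all loads of $h$ are $0$ or $1$.

By Step 3, the difference $\ell-\ell'$ is constant on each component of $H$. Applying Lemma~\ref{lem:levels} to each component gives $\sum_v2^{\ell(v)}\df(v)=O(\eps|E|)$.

By (S1) and (S2), every edge with $x_e>0$ is the cutoff of one of its endpoints, so it is a pointer edge. A vertex fails to be kept with probability at most $\eps+(1-\eps)^Q\le2\eps$. The restriction of $x$ to the kept vertices is feasible in Step 5, so $\E[\mathrm{val}(h)]\ge(1-4\eps)\mathrm{val}(x)$. The expected weight of the short vertices therefore exceeds the weighted defect by $O(\eps|E|)$ at most.
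\end{proof}

Call a balanced edge \emph{exposed} if both endpoints are undropped and strictly prefer it to their cutoffs.

\begin{lemma}[Exposed edges]\label{lem:exposed}
The expected number of exposed edges is $O(\eps|E|)$.
\end{lemma}

\begin{proof}
Split each original list into $k$ consecutive quantiles of size at most $\lceil d(v)/k\rceil$, and regard $\bot$ as quantile $k+1$. For this proof, give dropped vertices their top edge as cutoff. Let $B$ be the set of balanced edges that lie in a strictly better quantile than the cutoff at both endpoints. At most $\sum_vd(v)/k\le2\eps|E|$ exposed edges lie outside $B$. By (S2), no edge of $B$ is sampled.

Let $n_i$ be the number of vertices of level $i$ in $G$, and fix $i-r\le j\le i$ with $n_i>0$. The part of $B$ between levels $i$ and $j$ is determined by the quantiles of the cutoffs. It is therefore one of at most $(k+1)^{n_i+n_j}$ sets that are fixed before the sampling. Such a set of size $t$ contains no sampled edge with probability at most $\exp(-ts/2^i)$. By a union bound, the largest such set with no sampled edge has expected size $O(2^i(n_i+n_j)\log(k+1)/s)$. Summing over $i$ and $j$ gives
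\[
\E[|B|]=O\bigl(2^r|E|\log(k+1)/s\bigr)=O(\eps|E|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:dropped} and~\ref{lem:short}, we may disregard the edges at dropped vertices, at short vertices, and at vertices whose pendant vertex is short. There are $O(\eps|E|)$ of them in expectation.

Every remaining vertex $v$ with $c(v)\ne\bot$ is saturated by edges at least as good as $c(v)$. So a remaining balanced edge can block only if it is exposed, and Lemma~\ref{lem:exposed} applies.

Next, consider the edges owned by a remaining vertex $v$. If $v$ has a reserve $e$, then by (S2) either $e\preceq_vc(v)$, or $e$ is the cutoff of the pendant vertex and $h_e=1$. In both cases, $v$ is saturated by edges at least as good as $e$. So only owned edges that come before the first requested one can block. Their expected number is at most $\eps d(v)$, including the case in which no edge is requested. Altogether, $\E[\bp(h)]=O(\eps|E|)$.

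The graph $H$ has maximum degree $\mathrm{poly}(1/\eps)$. Step 4 dominates the running time and takes $O(L\eps^{-1}\log^5(1/\eps))=O(\eps^{-2}\log^6(1/\eps))$ rounds. Only $J$ is shared, and it takes $\log L$ bits. If the degrees are known to lie in $[d_0,\alpha d_0]$, skip Step 3 and put $\ell'(v)=\ell(v)-\lfloor\log d_0\rfloor$. There are then $O(\log\alpha)$ levels, and no shared bits are used.
\end{proof}

For fixed $\eps$, Steps 1--3 take $O(1)$ rounds with short messages. Steps 4 and 5 depend only on neighborhoods of constant size in $H$, which can be collected in $O(1)$ $\congest$ rounds. This justifies the remark after Theorem~\ref{thm:upper}.

\section{Lower Bound}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower}. We first describe a small weighted \emph{blueprint}, and then realize it as a graph of large girth.

\subsection{The Instances}

\paragraph{Constants and parameters.}
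Fix an even constant $d$ such that, for every large power of two $N$, some $d$-regular graph $\Gamma$ on $N$ vertices has the following property: every set of at least $N/40$ vertices has at least $3N/4$ neighbors. This follows from the existence of spectral expanders and the mixing lemma~\cite{HLW06}. Next, fix an integer $w$ such that
\begin{equation}\label{eq:tribes}
2\Bigl[(1-2^{-w})^{2^w}-\bigl(1-2^{1-w}+2^{-w}(1-q)^w\bigr)^{2^w}\Bigr]\ge\frac25
\qquad\text{for all }q\in\Bigl[\frac1{64d},1\Bigr].
\end{equation}
This is possible because the left side tends to $2(e^{-1}-e^{-2})>0.46$, uniformly in $q$. Put
\[
D=w2^w,\qquad M=200D,\qquad\theta=\frac1{2(d+1)D}.
\]
Asymptotic notation hides these constants. The construction has a large even \emph{depth} $m$ and a \emph{delay} $k\ge m$, which we choose at the end. Let $N=2^m$, and call the vertices of $\Gamma$ \emph{columns}. The input is a string $\sigma\in\{0,1\}^N$, with one bit per column.

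\paragraph{Blueprints.}
A blueprint is a graph whose \emph{nodes} $p$ have capacities $b(p)$ and whose edges are totally ordered. A \emph{flow} is a vector $x\ge0$ with $x(p)\le b(p)$. For an edge $e=pp'$, define
\[
\rho_p(e)=1-\frac1{b(p)}\sum_{f\ni p,\ f\le e}x_f,\qquad\cost(e)=\rho_p(e)\,\rho_{p'}(e).
\]
Thus $\rho_p(e)$ is the fraction of $p$ that is still free after $e$. The greedy flow has zero cost on every edge.

\paragraph{Cells.}
Our blueprint is divided into \emph{cells} $(y,i,j)$, where $y$ is a column, $0\le i\le j\le m$, and $j\ge1$. The \emph{scale} of the cell is $i+j$.
\begin{itemize}
\item A \emph{source} cell $(y,0,j)$ has no parents.
\item For $1\le i<j$, the parents of $(y,i,j)$ are $(y,i-1,j)$ and $(y,i,j-1)$.
\item The parents of a \emph{diagonal} cell $(y,j,j)$ are the cells $(y',j-1,j)$, for the $d$ neighbors $y'$ of $y$ in $\Gamma$.
\end{itemize}
The scale of a parent is one less than that of its child, and each cell has at most $d+1$ children. We list the parents of each non-source cell in $d$ \emph{slots}, repeating each of them $d/2$ times if there are only two.

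\paragraph{Gates.}
Let $g_1=1$ and $g_s=(2dMg_{s-1})^D$. A cell of scale $s$ consists of $g_s$ \emph{gates}. A gate is a rooted tree of nodes of capacity $\theta^s/g_s$, together with $M$ \emph{outputs}. Each output has capacity $\theta^s/(Mg_s)$ and is joined to the root. We think of each internal tree node as computing the NOR of its children, so that a node with one child is a negation.

A \emph{literal} of a non-source cell consists of a slot, an output of the parent in that slot, and a sign. There are $2dMg_{s-1}$ literals, and the cell has one gate for each $D$-tuple of literals. The tree of this gate has $D$ leaves. The $t$-th leaf is joined by a \emph{reading edge} to the output named in the $t$-th literal. Above the leaf is one negation if the sign is negative, and none otherwise. In a diagonal cell, every leaf has a chain of $2k$ further negations above it. The $D$ resulting nodes are divided into $2^w$ groups of size $w$. Each group feeds a NOR node, called a \emph{term}, and the root is the NOR of the terms.

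Edges are ordered by scale. Within a gate, the reading edges come first, then the tree edges from the leaves upward, and then the edges to the outputs.

In a source cell of column $y$, the tree of each gate is a path $p'',p',p$ with root $p$. If $\sigma_y=1$, the edge $p''p'$ precedes $p'p$, and we regard $p''$ as the leaf. If $\sigma_y=0$, these two edges are in the opposite order, and we regard $p'$ as the leaf. This is the only dependence on $\sigma$.

\paragraph{Values and distances.}
Given a flow, the \emph{value} $z(p)\in[0,1]$ of a node is its free fraction after its incoming edges. These are the reading edge for a leaf, the edges to the children for an internal node, and the edge to the root for an output. The leaf of a source gate has value $1$.

The cost of a gate is the sum of the costs of its edges, including its reading edges. The cost of a cell is the average cost of its gates. Given two flows, possibly for different inputs, the \emph{distance} of a cell is the average of $|z(o)-z'(o)|$ over its outputs $o$.

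\subsection{Analysis of the Instances}

\begin{lemma}[Amplification]\label{lem:amplify}
There is a constant $\delta>0$, independent of $m$ and $k$, such that any two flows, for inputs $\sigma$ and $\sigma'$, satisfy the following.
\begin{enumerate}
\item[(a)] If $\sigma_y\ne\sigma'_y$ and a source cell of column $y$ has cost at most $\delta$ under both flows, then its distance is at least $1/4$.
\item[(b)] Suppose that a non-source cell $C$ and all its parents have cost at most $\delta$ under both flows. If some parent has distance at least $1/32$, then $C$ has distance at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $o(1)$ for quantities that tend to $0$ with $\delta$, uniformly in $m$ and $k$. Let $\eta=\delta^{1/4}$. Call an output \emph{clean} if its value lies outside $[\eta,1-\eta]$, and let $\bar z(o)$ be its value rounded to $0$ or $1$. The first three steps concern one flow.

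\paragraph{Step 1: Most outputs are clean.}
Consider a gate of cost less than $\eta^2/M$. If one of its outputs has value at least $\eta$, then the root has free fraction less than $\eta/M$ after the edge to that output. Every later output then has value greater than $1-\eta$. So the gate has at most one unclean output. By Markov's inequality, in a cell of cost at most $\delta$, the fraction of unclean outputs is at most $1/M+o(1)$. This holds whatever the inputs of the cell are.

\paragraph{Step 2: Leaves read clean outputs correctly.}
Let $o$ be an output of a parent of $C$. By symmetry of the construction, the leaves of $C$ joined to $o$ have total capacity between $(D\theta/d)\,b(o)$ and $D\theta\,b(o)$. Over all children, the leaves joined to $o$ have total capacity at most $b(o)/2$.

If $z(o)>1-\eta$, then at least a quarter of $o$ stays free throughout. So each of these leaves has value at most four times the cost of its reading edge. If $z(o)<\eta$, then the leaves of $C$ joined to $o$ have average value at least $1-\eta d/(D\theta)$.

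Define the \emph{ideal value} of a leaf joined to $o$ to be $1-\bar z(o)$, and that of a source leaf to be $1$. Extend ideal values up each tree by NOR. Let $\err(p)$ be the absolute difference between the value and the ideal value of $p$. Choose a gate of $C$ uniformly at random. By Step 1, with probability at least $1-D/M-o(1)$, it reads only clean outputs. By Markov's inequality, with probability at least $1-D/M-o(1)$, it moreover has cost $o(1)$ and error $o(1)$ at every leaf.

\paragraph{Step 3: Trees evaluate correctly.}
Let $p$ be an internal node. If its ideal value is $1$, then all its children have ideal value $0$, and $\err(p)$ is at most the sum of their errors.

Otherwise, some child $p'$ has ideal value $1$. Put $e=pp'$ and $\rho=\rho_p(e)$, so that $\err(p)\le\rho$. The two nodes have equal capacities, so $\rho_{p'}(e)\ge\rho-\err(p')$. Hence
\[
\cost(e)\ge\rho\bigl(\rho-\err(p')\bigr)\ge\tfrac12\bigl(\rho^2-\err(p')^2\bigr).
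\]
In both cases, $\err(p)^2$ is at most the number of children times the sum of their squared errors, plus twice the cost of the edges to the children. Along any path from the root, the numbers of children have product at most $D$. Therefore
\[
\err(\text{root})^2\le D\Bigl(\sum_{\text{leaves }p}\err(p)^2+2\,\cost(\text{gate})\Bigr).
\]
This bound does not depend on the lengths of the chains.

Consider a gate whose cost and leaf errors are $o(1)$. If its root has ideal value $0$, then its outputs have average value $1-o(1)$. If its root has ideal value $1$, then a fraction at least $1/(2M)$ of the root is still free after the first $M-1$ outputs, so each of those outputs has value $o(1)$. In either case, the outputs are on average within $1/M+o(1)$ of the complement of the ideal value of the root.

The root of a source gate has ideal value $\sigma_y$, so this proves (a).

\paragraph{Step 4: Differences grow.}
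Suppose that a parent of $C$ has distance at least $1/32$. By Step 1, the rounded values under the two flows differ on a fraction at least $1/32-2/M-o(1)\ge1/64$ of its outputs. Thus a uniformly random literal has different ideal values under the two flows with some probability $q\ge1/(64d)$. Because its sign is uniform, its value under the first flow is a uniform bit, independent of whether the two values differ.

The $D$ literals of a random gate are independent. Each term is therefore true with probability $2^{-w}$ under either flow, and under both with probability $2^{-w}(1-q)^w$. The probability that the root has different ideal values is exactly the left side of \eqref{eq:tribes}. By Steps 2 and 3, the distance of $C$ is at least
\[
\Bigl(\frac25-\frac{2D}M-o(1)\Bigr)\Bigl(1-\frac2M-o(1)\Bigr),
\]
which is at least $1/4$ when $\delta$ is small enough.
\end{proof}

From now on, $\delta$ is fixed. A cell is \emph{bad} if its cost exceeds $\delta$.

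\begin{lemma}[Realization]\label{lem:realize}
For every $T$, there is a graph $G$ of girth greater than $2T+5$, with degrees within a factor $2^{O(m)}$ of each other, and there are globally ranked instances $G_\sigma$ on $G$, such that the following holds. Every half-matching $h$ of $G_\sigma$ defines a flow whose number of bad cells is
\[
O\bigl(Nmk\cdot\bp(h)/|E(G)|\bigr).
\]
The vertices of $G$ form one cluster per node, edges join only adjacent clusters, and only the preference lists in source cells of column $y$ depend on $\sigma_y$.
\end{lemma}

\begin{proof}
Take a large integer $Z$ such that all the numbers $Zb(p)$ are integers, and put $W=Z\ln^2Z$. Replace each node $p$ by a cluster $V_p$ of $Zb(p)$ vertices. For each edge $e=pp'$ of a cell of scale $s$, join the pairs in $V_p\times V_{p'}$ independently, with the probability that gives $W/g_s$ edges in expectation. Order the edges as in the blueprint, breaking ties in a fixed way.

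Let $Z\to\infty$ with the blueprint and $T$ fixed, and fix $\zeta>0$. The following properties hold with probability tending to $1$.
\begin{itemize}
\item The edges of a cell of scale $s$ number $\Theta(W)$, or $\Theta(Wk)$ for a diagonal cell. Since $k\ge m$, we get $|E(G)|=\Theta(WNmk)$.
\item Every vertex in a cell of scale $s$ has degree $\Theta(\theta^{-s}\ln^2Z)$. Indeed, this is its expected degree, and Chernoff's bound applies.
\item For each blueprint edge $pp'$ of scale $s$, any subsets containing fractions $\rho$ and $\rho'$ of $V_p$ and $V_{p'}$ span at least $(W/g_s)(\rho\rho'-\zeta)$ edges. This follows from Chernoff's bound and a union bound over $2^{O(Z)}$ pairs of subsets.
\item The cycles of length at most $2T+5$ are vertex-disjoint, and there are at most $\sqrt Z$ of them. Indeed, the expected number of such cycles is polylogarithmic in $Z$, and the expected number of intersecting pairs tends to $0$.
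\end{itemize}
Delete one edge from each short cycle. The first three properties persist, with $2\zeta$ in place of $\zeta$.

Given $h$, let $x_e$ be $1/Z$ times its total value between the two clusters of $e=pp'$. At least a fraction $\rho_p(e)$ of $V_p$ is not saturated by edges arising from blueprint edges up to $e$, and similarly for $p'$. Every edge between two such vertices blocks $h$. So $e$ gives rise to at least $(W/g_s)(\cost(e)-2\zeta)$ blocking pairs. A gate has $O(k)$ edges. If $\zeta$ is a small enough multiple of $\delta/k$, every bad cell therefore contains at least $\delta W/2$ blocking pairs.
\end{proof}

We can now prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c>0$ be a small constant. Put $k=\lfloor c/\eps\rfloor$, and let $m$ be the largest even integer that is at most $\min\{k,c\log\alpha\}$. By the choice of $\eps_0$ and $\alpha_0$, we may assume that $m$ is large. Suppose that the algorithm takes $T\le cmk$ rounds, and take the instances $G_\sigma$ of Lemma~\ref{lem:realize}. Their degrees are within a factor $\alpha$ of each other.

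\paragraph{Running the algorithm on $G_\sigma$.}
The double cover of $G_\sigma$ is bipartite, globally ranked, and has the same degrees, so the guarantee of the algorithm applies to it. Give its vertices random distinct identifiers. Run the algorithm on $G_\sigma$ as well, with the same parameters and with random distinct identifiers from the same range.

By the girth condition, the radius-$T$ neighborhoods of an edge of $G_\sigma$ and of either of its copies are isomorphic trees. Since sides are not part of the input, the outputs at the endpoints have the same joint distribution. Hence the algorithm outputs a half-matching of $G_\sigma$ with at most $\eps|E(G)|$ blocking pairs in expectation.

Let $\sigma$ be uniformly random, and fix the identifiers and all random bits so that this bound holds on average over $\sigma$. The execution is now a deterministic function of $\sigma$. The expected number of bad cells is $O(\eps Nmk)=O(cNm)$.

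\paragraph{Good indices.}
Call a cell \emph{spoiled} if it or one of its parents is bad. For $j\in\{1,\dots,m\}$, let $Y_j(\sigma)$ be the number of columns that contain a spoiled cell with $j$ as one of its two indices. Then $\sum_j\E[Y_j]=O(cNm)$. For small $c$, at least $m/2$ indices therefore satisfy $\E[Y_j]\le N/2000$. Call these indices \emph{good}.

Different columns are joined only through the chains of $2k$ negations. So a path of length $T$ in $G$ moves at most $T/k+2$ steps in $\Gamma$. Changing one input bit can thus affect the values and the spoiled cells in at most
\[
\Lambda=d^{\,T/k+5}\le N^{1/8}
\]
columns, where the inequality holds for small $c$ and large $m$. By McDiarmid's inequality~\cite{McD89}, each good index $j$ satisfies
\[
\Pr[Y_j>N/1000]\le\exp\bigl(-\Omega(N/\Lambda^2)\bigr)=\exp\bigl(-\Omega(N^{3/4})\bigr).
\]

For $0\le t\le N$, let $\sigma^t$ be $\sigma$ with its first $t$ bits flipped. Each $\sigma^t$ is uniformly distributed. By a union bound, we can fix $\sigma$ so that $Y_j(\sigma^t)\le N/1000$ for every good $j$ and every $t$.

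\paragraph{Amplifying and halving.}
Let $\mathrm{dist}_j(t,t')$ be the distance of the cell $(y,j,j)$ between the executions on $\sigma^t$ and $\sigma^{t'}$, averaged over the columns $y$. This quantity satisfies the triangle inequality. We claim that, for good indices $i<j$,
\begin{equation}\label{eq:grow}
\mathrm{dist}_i(t,t')\ge1/16\quad\Longrightarrow\quad\mathrm{dist}_j(t,t')\ge1/8 .
\end{equation}

Under the hypothesis, the cell $(y,i,i)$ has distance at least $1/32$ in at least $N/32$ columns. Discard the columns counted by $Y_i$ or $Y_j$ in either execution. At least $N/32-N/250\ge N/40$ columns remain. In each of them, apply Lemma~\ref{lem:amplify}(b) along the sequence of cells
\[
(y,i,i),\ (y,i,i+1),\ \dots,\ (y,i,j),\ (y,i+1,j),\ \dots,\ (y,j-1,j).
\]
Each cell is a child of the previous one and has $i$ or $j$ as an index, so none is spoiled. Hence $(y,j-1,j)$ has distance at least $1/4$.

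These columns have at least $3N/4$ neighbors in $\Gamma$. At least $N/2$ of the neighbors $y'$ are not counted by $Y_j$ in either execution. For each of them, Lemma~\ref{lem:amplify}(b) shows that $(y',j,j)$ has distance at least $1/4$. This proves \eqref{eq:grow}.

The inputs $\sigma^0$ and $\sigma^N$ differ in every bit. The same argument, started at the source cells $(y,0,j)$ with Lemma~\ref{lem:amplify}(a), gives $\mathrm{dist}_j(0,N)\ge1/8$ for the first good index $j$.

Whenever $\mathrm{dist}_i(t,t')\ge1/8$, one of the two halves of the interval $[t,t']$ has $\mathrm{dist}_i\ge1/16$. By \eqref{eq:grow}, that half has $\mathrm{dist}_j\ge1/8$ for the next good index $j$. After $m/2-1$ halvings, we obtain $j,t,t'$ with
\[
t'-t=N/2^{m/2-1}=2\sqrt N\qquad\text{and}\qquad\mathrm{dist}_j(t,t')\ge1/8 .
\]
But these two inputs differ in only $2\sqrt N$ bits, so $\mathrm{dist}_j(t,t')\le2\Lambda/\sqrt N\le2N^{-3/8}<1/8$. This is a contradiction. Therefore $T>cmk=\Omega(\eps^{-1}\min\{\eps^{-1},\log\alpha\})$.
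\end{proof}

\section{Conclusions and Open Questions}\label{sec:open}

Without sides, almost stable matching is solvable in a constant number of rounds on every graph, provided that half-edges are allowed on short odd cycles. Its $\local$ complexity with shared randomness is $1/\eps^2$, up to polylogarithmic factors in $1/\eps$. Several questions remain.

\paragraph{Do the sides help?}
When the sides are given, the complexity lies between $\Omega(1/\eps)$ and $O(\eps^{-2}\log^6(1/\eps))$, and we have not closed this gap. Our lower bound relies on negations that are inconsistent with any bipartition of the clusters. By Theorem~\ref{thm:upper}, a lower bound of $\eps^{-1-\Omega(1)}$ with given sides would need a degree ratio exponential in a power of $1/\eps$.

\paragraph{Can the messages be short?}
The copies in Lemma~\ref{lem:cap} and the rounding in Step 5 use large messages. Can the bound of Theorem~\ref{thm:upper} be achieved in the $\congest$ model for all $\eps$?

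\paragraph{How large must hard instances be?}
Low-diameter decompositions show that a quadratic lower bound needs $n=2^{\Omega(1/\eps)}$, while our instances are much larger. Is $\Omega(\eps^{-1}\min\{\eps^{-1},\log n\})$ the correct lower bound in terms of $n$?

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system. It has not been refereed.

\end{document}
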